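\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pieta}{\pi_{\eta}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{Concentration of the Langevin Algorithm via the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Langevin Algorithm with stepsize $\eta$ has a stationary distribution $\pieta$ with no closed form in general. Altschuler and Talwar showed that $\pieta$ nevertheless has sub-Gaussian tails for strongly convex potentials, and sub-exponential tails for convex potentials. This note derives both results from one short, elementary argument, with better constants. In the convex setting, the resulting bound is independent of the stepsize, and its decay rate is arbitrarily close to optimal.

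The main observation is that, by the triangle inequality, the distance from the iterate to the minimizer is dominated by the waiting time in a single-server queue. Kingman's classical tail bound for that waiting time has a proof of a few lines, which we include. The argument uses no Lyapunov function, special functions, or functional inequalities.
\end{abstract}

\section{Introduction}\label{sec:intro}

Given a convex potential $f : \R^d \to \R$, the Langevin Algorithm approximately samples from $\pi \propto e^{-f}$ by alternating gradient descent with Gaussian noise:
\begin{align}
	X_{t+1} = X_t - \eta \nabla f(X_t) + Z_t\,, \qquad Z_t \sim \cN(0,2\eta I_d) \text{ independent}\,.
	\label{eq:LA}
\end{align}
Its stationary distribution $\pieta$ is not $\pi$, so the classical tail bounds for log-concave distributions do not apply to it directly. Altschuler and Talwar~\cite[Theorems 4.1 and 5.1]{AT} proved that their analogs hold anyway, for all stepsizes up to the inverse smoothness of $f$. Namely, the distance from a sample of $\pieta$ to the minimizer is sub-Gaussian if $f$ is strongly convex, and sub-exponential if $f$ is convex.

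The intuition is one-dimensional. Outside of a ball, gradient descent decreases this distance at a steady rate, and the noise perturbs it. So the distance should behave like a random walk with negative drift, reflected at the boundary of the ball. We ask:
\[
	\text{\emph{Can this intuition serve as the proof?}}
\]

\paragraph*{Existing proofs.} The arguments that we know of take other routes. The proof in~\cite{AT} averages the moment generating function over the sphere, which produces a Bessel function. It then uses a norm inequality for sub-Gaussian vectors in the strongly convex setting, and Bessel asymptotics in the convex setting. This technique is developed further in~\cite{LJC,LPC}. For strongly convex $f$, Vempala and Wibisono~\cite[v4, Theorem 8]{VW} prove the stronger statement that $\pieta$ satisfies a log-Sobolev inequality; as discussed in~\cite{AT}, their argument does not cover convex $f$. For convex $f$, sub-exponential tails can also be deduced from earlier work of Durmus and Moulines~\cite[Proposition 13]{DM}, who use the Gaussian log-Sobolev inequality to verify a Foster--Lyapunov condition for a function of the form $\exp(\lambda \sqrt{1 + \|x\|^2})$.

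\paragraph*{Contributions.} We answer the question affirmatively. In \S\ref{sec:lindley} we prove one tail bound from scratch. The two main theorems of~\cite{AT} are then two choices of its parameters (\S\ref{sec:sc} and \S\ref{sec:convex}). We keep their hypotheses and their full ranges of stepsizes. In the convex setting the bound also becomes sharper: it no longer degrades as $\eta \to 0$, and its decay rate can be taken arbitrarily close to the best possible. For completeness, \S\ref{sec:extensions} recovers the extensions in~\cite{AT} to finite iterates and to inexact gradients.

\paragraph*{Techniques.} The norm of the iterate is not a random walk, because the effect of the noise on the norm depends on the current radius. The remedy is to always measure this effect at one fixed radius $R$. For a unit vector $u$ and any $\rho \geq 0$,
\begin{align}
	\|\rho u + Z\| \leq |\rho - R| + \|Ru + Z\|\,.
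	\label{eq:triangle}
\end{align}
The first term does not involve the noise, and the law of the second term does not involve the current point $\rho u$. This yields the recursion $Y' \leq \max(Y,0) + \xi$, where $Y$ is the norm up to a shift and $\xi$ is independent of $Y$. Such a recursion forces exponential tails. Sub-Gaussian tails need no further idea: under strong convexity the drift grows linearly with the radius, so it suffices to choose the radius according to the failure probability. Since we work with probabilities throughout, there is no need to check beforehand that any moment of $\pieta$ is finite.

\paragraph*{Related work.} The recursion above is Lindley's~\cite{Lindley}, and its tail bound is Kingman's~\cite{King64}. Our proof of that bound is the inductive one from~\cite{King70}, with a standard maximum principle in place of a limit. Tail bounds from drift conditions are also classical~\cite{Hajek}. Law, Walton, and Yang~\cite{LWY} point out the analogy between stochastic gradient methods and reflected random walks, and prove exponential concentration by extending Hajek's Lyapunov argument. The facts that we use about Gaussians and gradient descent are standard. The step that we have not seen elsewhere is the reduction via~\eqref{eq:triangle}, and its use to obtain both theorems at once.

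\section{Preliminaries}\label{sec:prelim}

\paragraph*{Notation.} The norm $\|\cdot\|$ is Euclidean, and $y^+ := \max(y,0)$. We call $f$ \emph{$M$-smooth} if it has an $M$-Lipschitz gradient, and \emph{$m$-strongly convex} if $f - \frac{m}{2}\|\cdot\|^2$ is convex. We write $T(x) := x - \eta \nabla f(x)$ for the gradient descent step and $Z \sim \cN(0,2\eta I_d)$ for the noise. Our bounds hold for any stationary distribution $\pieta$ of~\eqref{eq:LA}; there is in fact exactly one (see \S\ref{ssec:trajectory}).

\paragraph*{Integrability assumption.} As in~\cite{AT}, the potential $f$ is always convex with $\int e^{-f} < \infty$. This implies that $f$ has a minimizer $x^*$, and that for some $\alpha \geq 0$ and $\beta > 0$,
\begin{align}
	f(x) - f(x^*) \geq \beta \|x - x^*\| - \alpha\,, \qquad \forall x \in \R^d\,.
	\label{eq:growth}
\end{align}
Indeed, the closed convex set $\{f \leq f(0) + 1\}$ contains a ball and has finite volume. It is therefore bounded, because the convex hull of a ball and a distant point has large volume. So a minimizer $x^*$ exists, and $f \geq f(x^*) + 1$ on the sphere of some radius $\rho$ around $x^*$. Convexity along rays now gives~\eqref{eq:growth} with $\alpha = 1$ and $\beta = 1/\rho$.

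In all proofs, we normalize so that $x^* = 0$ and $f(0) = 0$.

\section{Lindley recursion}\label{sec:lindley}

Both theorems are instances of the following statement.

\begin{prop}[Inward drift implies exponential tails]\label{prop:main}
	Suppose that for some $K > 0$ and $b > 2d/K$,
	\begin{align}
		\|T(x)\| \leq \max\big(K,\, \|x\| - \eta b\big)\,, \qquad \forall x \in \R^d\,.
		\label{eq:drift}
	\end{align}
	Then, with $\lambda := b - 2d/K$,
	\[
		\Prob_{X \sim \pieta}\left[ \|X\| \geq K + \eta b + \frac{\log(1/\delta)}{\lambda} \right] \leq \delta\,, \qquad \forall \delta \in (0,1)\,.
	\]
\end{prop}

We prove two classical facts in \S\ref{ssec:facts}, and combine them with the triangle inequality in \S\ref{ssec:reduction}.

\subsection{Two classical facts}\label{ssec:facts}

\begin{lemma}[Kingman's bound]\label{lem:kingman}
	Let $Y$ and $\xi$ be independent real random variables, where $\xi$ is unbounded above and $\E e^{\lambda \xi} \leq 1$ for some $\lambda > 0$. If $Y' \leq Y^+ + \xi$ and $Y'$ has the same law as $Y$, then $\Prob[Y \geq r] \leq e^{-\lambda r}$ for all $r \in \R$.
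\end{lemma}
\begin{proof}
	Let $\eps := \sup_{r \in \R} ( \Prob[Y \geq r] - e^{-\lambda r} )$. Letting $r \to \infty$ shows $\eps \geq 0$. For every $s \in \R$ we have $\Prob[Y^+ \geq s] \leq e^{-\lambda s} + \eps \mathbf{1}_{s > 0}$, the case $s \leq 0$ being trivial. Take $s = r - \xi$ and average over $\xi$ to get
	\begin{align}
		\Prob[Y' \geq r] - e^{-\lambda r} \leq \eps\, \Prob[\xi < r]\,, \qquad \forall r \in \R\,.
		\label{eq:onestep}
	\end{align}
	Suppose $\eps > 0$, and pick $r_0$ with $\Prob[Y \geq r_0] < \eps$. Since $Y'$ has the law of $Y$, the supremum of the left side of~\eqref{eq:onestep} is $\eps$. Treating $r \leq r_0$ and $r > r_0$ separately gives the contradiction
	\[
		\eps \leq \max\big( \eps\, \Prob[\xi < r_0],\; \Prob[Y \geq r_0] \big) < \eps\,. \qedhere
	\]
\end{proof}

The second fact is a special case of Gaussian concentration for Lipschitz functions. To prove it we need only the Gaussian integral
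\begin{align}
	\E e^{s\|y + Z\|^2} = (1 - 4\eta s)^{-d/2} \exp\left( \frac{s\|y\|^2}{1 - 4\eta s} \right)\,, \qquad 0 \leq s < \frac{1}{4\eta}\,,
	\label{eq:gaussian}
\end{align}
which is computed by completing the square.

\begin{lemma}[Effect of the noise on the norm]\label{lem:noise}
	If $R, \lambda > 0$ and $\|y\| \leq R$, then
	\[
		\E e^{\lambda \|y + Z\|} \leq e^{\lambda R + \eta \lambda (\lambda + d/R)}\,.
	\]
\end{lemma}
\begin{proof}
	Set $r := R + 2\eta\lambda$. Then
	\[
		\E e^{\lambda \|y+Z\|}
		\leq e^{\lambda r/2}\, \E e^{\lambda \|y+Z\|^2/(2r)}
		= e^{\lambda r/2} \, (r/R)^{d/2} \, e^{\lambda \|y\|^2/(2R)}
		\leq e^{\lambda R + \eta\lambda^2 + \eta \lambda d/R}\,.
	\]
	The first step is the AM--GM inequality. The second is~\eqref{eq:gaussian} with $s = \lambda/(2r)$, for which $1 - 4\eta s = R/r$. The third uses $\|y\| \leq R$ and $r/R \leq e^{2\eta\lambda/R}$.
\end{proof}

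\subsection{Reduction via the triangle inequality}\label{ssec:reduction}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
	Draw $X \sim \pieta$ independently of $Z$, so that $X' := T(X) + Z$ also has law $\pieta$. Write $T(X) = \rho u$, where $\rho \geq 0$ and $u$ is a unit vector (say $u = e_1$ if $\rho = 0$). With $R := K/2$,
	\begin{align*}
		\|X'\|
		&\leq |\rho - R| + \|Ru + Z\| \\
		&\leq \max(K, \rho) - R + \|Ru + Z\| \\
		&\leq \max\big(K, \|X\| - \eta b\big) - R + \|Ru + Z\|\,.
	\end{align*}
	The first step is the triangle inequality, the second holds because $R - \rho \leq R = K - R$, and the third is~\eqref{eq:drift}. Subtracting $K + \eta b$ from both sides gives $Y' \leq Y^+ + \xi$, where
	\[
		Y := \|X\| - K - \eta b\,, \qquad Y' := \|X'\| - K - \eta b\,, \qquad \xi := \|Ru + Z\| - R - \eta b\,.
	\]
	Because $Z$ is rotation invariant, the conditional law of $\xi$ given $X$ does not depend on $X$. Hence $\xi$ is independent of $Y$. It is unbounded above, and Lemma~\ref{lem:noise} gives $\E e^{\lambda \xi} \leq e^{\eta\lambda(\lambda + 2d/K - b)} = 1$. Now apply Lemma~\ref{lem:kingman} with $r = \log(1/\delta)/\lambda$.
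\end{proof}

\section{Sub-Gaussian tails for strongly convex potentials}\label{sec:sc}

\begin{theorem}[Sub-Gaussian tails of $\pieta$]\label{thm:sc}
	Let $f$ be $m$-strongly convex and $M$-smooth with $0 < m \leq M$. Let $0 < \eta < 2/M$, and set $c := \max(|1 - \eta m|, |1 - \eta M|) < 1$. Then
	\[
		\Prob_{X \sim \pieta}\left[ \|X - x^*\| \geq 3 \sqrt{\frac{\eta}{1-c}} \sqrt{2d + \log(1/\delta)} \right] \leq \delta\,, \qquad \forall \delta \in (0,1)\,.
	\]
\end{theorem}

This implies~\cite[Theorem 4.1]{AT}, which has the larger radius $4\sqrt{\eta/(1-c)}\,(\sqrt{2d} + \sqrt{\log(1/\delta)})$. When $\eta \leq 1/M$, the ratio $\eta/(1-c)$ is just $1/m$.

\subsection{Proof}

\begin{lemma}[Gradient descent contracts]\label{lem:contract}
	In the setting of Theorem~\ref{thm:sc}, the map $T$ is $c$-Lipschitz.
\end{lemma}
\begin{proof}
	If $f$ is $C^2$, then the Jacobian $I_d - \eta \nabla^2 f$ is symmetric with eigenvalues in $[1 - \eta M, 1 - \eta m] \subseteq [-c,c]$. For general $f$, mollify. This preserves $m$ and $M$, and the gradients converge pointwise.
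\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
	Since $T(0) = 0$, Lemma~\ref{lem:contract} gives $\|T(x)\| \leq \|x\| - (1-c)\|x\|$. So for every $K > 0$, condition~\eqref{eq:drift} holds with $\eta b = (1-c)K$. Choose $K^2 = \frac{\eta}{1-c}(2d + \log(1/\delta))$. Then $\lambda = b - 2d/K = \log(1/\delta)/K > 0$, and the radius in Proposition~\ref{prop:main} is $K + (1-c)K + K \leq 3K$.
\end{proof}

\subsection{Tightness}

The quadratic example in~\cite[\S4.2]{AT} shows that only the absolute constant can be improved. Take $f(x) = \frac{\rho}{2}\|x\|^2$, where $\rho \in \{m,M\}$ satisfies $|1 - \eta\rho| = c$. Then $\pieta = \cN(0, \frac{2\eta}{1-c^2} I_d)$, and this variance is at least $\eta/(1-c)$.

\section{Sub-exponential tails for convex potentials}\label{sec:convex}

\begin{theorem}[Sub-exponential tails of $\pieta$]\label{thm:convex}
	Let $f$ be convex and $M$-smooth, let $0 < \eta \leq 1/M$, and let $\alpha \geq 0$ and $\beta > 0$ be any constants satisfying~\eqref{eq:growth}. Then for every $\theta \in (0,1)$,
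	\[
		\Prob_{X \sim \pieta}\left[ \|X - x^*\| \geq \frac{2(\alpha + 2d)}{\theta \beta} + \frac{\log(1/\delta)}{(1-\theta)\beta} \right] \leq \delta\,, \qquad \forall \delta \in (0,1)\,.
	\]
\end{theorem}

This implies~\cite[Theorem 5.1]{AT}, which asserts a radius of the form $R + C\log(A/\delta)$. The proof there gives $C = 32/\beta$ and a constant $A$ that diverges as $\eta \to 0$. Here $A = 1$, no constant depends on $\eta$, and $C$ can be any number above $1/\beta$.

\subsection{Proof}

\begin{lemma}[Gradient descent drifts inward]\label{lem:inward}
	In the setting of Theorem~\ref{thm:convex}, for every $K > 0$, condition~\eqref{eq:drift} holds with $b = \beta - \alpha/K$. Moreover, $\eta b \leq K$.
\end{lemma}
\begin{proof}
	Let $g := \nabla f(x)$. By convexity at $x$, smoothness at the minimizer $0$, and $\eta \leq 1/M$,
	\[
		f(x) + \langle g, \eta g - x \rangle \leq f(\eta g) \leq \tfrac{M}{2}\|\eta g\|^2 \leq \tfrac{\eta}{2}\|g\|^2\,.
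	\]
	Multiplying by $2\eta$ and rearranging gives $\|T(x)\|^2 \leq \|x\|^2 - 2\eta f(x)$. As $f \geq 0$, this proves~\eqref{eq:drift} for $\|x\| \leq K$. For $\|x\| \geq K$, the AM--GM inequality and~\eqref{eq:growth} give
	\[
		\|T(x)\| \leq \frac{\|x\|^2 + \|T(x)\|^2}{2\|x\|} \leq \|x\| - \eta \frac{f(x)}{\|x\|} \leq \|x\| - \eta b\,.
	\]
	Taking $\|x\| = K$ here shows that $\eta b \leq K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
	Use Lemma~\ref{lem:inward} with $K = (\alpha + 2d)/(\theta\beta)$. Then $\lambda = b - 2d/K = (1-\theta)\beta$ and $K + \eta b \leq 2K$, so Proposition~\ref{prop:main} gives the claim.
\end{proof}

\subsection{Tightness}

In~\cite[\S5.2]{AT}, the bound for the Huber potential is compared with the tails of $\pi$, and it is conjectured that $\pieta$ concentrates no better. Stationarity confirms this for both the decay rate and the typical norm.

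\begin{example}[Lower bounds for the Huber potential]
	Fix $\beta \in (0,1]$. Let $f(x) = \beta\|x\|^2/2$ for $\|x\| \leq 1$, and $f(x) = \beta\|x\| - \beta/2$ otherwise. Then $M = \beta$, $\|\nabla f\| \leq \beta$, and~\eqref{eq:growth} holds with $\alpha = \beta/2$. Let $\eta \leq 1/M$ and $X \sim \pieta$.
	\begin{itemize}
		\item \underline{Decay rate.} Since $\langle e_1, T(x) \rangle \geq \langle e_1, x \rangle - \eta\beta$, stationarity gives
		\[
			\E e^{\lambda \langle e_1, X \rangle} \geq e^{\eta\lambda(\lambda - \beta)}\, \E e^{\lambda \langle e_1, X \rangle}\,, \qquad \forall \lambda > 0\,.
		\]
		So this expectation is infinite for all $\lambda > \beta$, and no tail bound with $C < 1/\beta$ can hold.
		\item \underline{Typical norm.} By Theorem~\ref{thm:convex}, $\E\|X\|^2 < \infty$. Stationarity then gives
		\[
			2\eta d = \E\big[ \|X\|^2 - \|T(X)\|^2 \big] \leq 2\eta\, \E \langle \nabla f(X), X \rangle \leq 2\eta\beta\, \E\|X\|\,.
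		\]
		Thus $\E\|X\| \geq d/\beta$, which matches the bound $\E\|X\| = O(d/\beta)$ implied by Theorem~\ref{thm:convex}.
	\end{itemize}
\end{example}

\section{Extensions}\label{sec:extensions}

\subsection{Tails of the iterates}\label{ssec:trajectory}

The next result recovers~\cite[Theorems 6.1 and 6.2]{AT}.

\begin{theorem}[Tails along the trajectory]
	If $X_0 = x^*$, then the bounds in Theorems~\ref{thm:sc} and~\ref{thm:convex} hold with any iterate $X_t$ in place of $X \sim \pieta$.
\end{theorem}
\begin{proof}
	It suffices to extend Proposition~\ref{prop:main}. Let $Y_t := \|X_t\| - K - \eta b$. The argument in \S\ref{ssec:reduction} gives $Y_{t+1} \leq Y_t^+ + \xi_t$, where $\xi_t$ is independent of $Y_t$ and $\E e^{\lambda \xi_t} \leq 1$. Since $Y_0 < 0$, the bound $\Prob[Y_t \geq r] \leq e^{-\lambda r}$ holds for all $r$ at $t = 0$. It passes from $t$ to $t+1$ by the case $\eps = 0$ of~\eqref{eq:onestep}, whose derivation did not use stationarity.
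\end{proof}

In particular, the laws of the iterates are tight. As $T$ is continuous, any weak limit point of their running averages is stationary, so $\pieta$ exists. It is unique because the transition density is everywhere positive.

\subsection{Inexact gradients}

Now replace $\nabla f(X_t)$ in~\eqref{eq:LA} by $\nabla f(X_t) + \zeta_t$. Assume that, conditionally on $X_t$, the error $\zeta_t$ is independent of $Z_t$ and satisfies $\E e^{\langle v, \zeta_t \rangle} \leq e^{\sigma^2\|v\|^2/2}$ for all $v \in \R^d$. The total noise need not be rotation invariant, so Proposition~\ref{prop:main} does not apply. However, its ingredients can be fed into the usual exponential moment recursions, as in~\cite{Hajek,DM,AT}. This recovers~\cite[Theorems 6.3 and 6.4]{AT}.

\begin{theorem}[Tails with inexact gradients]
	Let $X_0 = x^*$ and $\kappa := 1 + \eta\sigma^2/2$. For each $t$ and $\delta \in (0,1)$, the following bounds hold with probability at least $1 - \delta$.
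	\begin{itemize}
		\item[(i)] In the setting of Theorem~\ref{thm:sc}, $\|X_t - x^*\| < 2\sqrt{\frac{\kappa\eta}{1-c}}\sqrt{d + 2\log(1/\delta)}$.
		\item[(ii)] In the setting of Theorem~\ref{thm:convex}, $\|X_t - x^*\| < \big(2\alpha + 8\kappa d + 8\kappa\log(A/\delta)\big)/\beta$, where $A := \frac{1}{\gamma(1-\gamma)}$ and $\gamma := e^{-\eta\beta^2/(32\kappa)}$.
	\end{itemize}
\end{theorem}
\begin{proof}
	Conditionally on $X_t$, the moment generating function of $N := Z_t - \eta\zeta_t$ is at most that of $\cN(0, 2\kappa\eta I_d)$. Also, $e^{s\|w\|^2} = \E e^{\sqrt{2s}\langle G, w \rangle}$ for $G \sim \cN(0,I_d)$. By Fubini's Theorem, \eqref{eq:gaussian} therefore holds as an upper bound with $(N, \kappa\eta)$ in place of $(Z,\eta)$. Hence so does Lemma~\ref{lem:noise}.

	For (i), take $s = (1-c)/(8\kappa\eta)$. Then $q := 1 - 4\kappa\eta s = (1+c)/2$ satisfies $c^2/q \leq c$ and $\log(1/q) \leq 1-c$. By~\eqref{eq:gaussian}, Lemma~\ref{lem:contract}, and Jensen's inequality,
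	\[
		\E e^{s\|X_{t+1}\|^2} \leq q^{-d/2}\, \E e^{cs\|X_t\|^2} \leq e^{(1-c)d/2} \big( \E e^{s\|X_t\|^2} \big)^c\,.
	\]
	By induction, $\E e^{s\|X_t\|^2} \leq e^{d/2}$. Now apply Markov's inequality.

	For (ii), take $K = (2\alpha + 8\kappa d)/\beta$ and $\lambda = \beta/(8\kappa)$. Lemma~\ref{lem:inward} gives $\|T(X_t)\| \leq R := \max(K, \|X_t\| - \eta\beta/2)$. Since $\kappa(\lambda + d/R) \leq \beta/4$, Lemma~\ref{lem:noise} yields
	\[
		\E\big[ e^{\lambda\|X_{t+1}\|} \,\big|\, X_t \big] \leq e^{\lambda R + \eta\lambda\beta/4} \leq \gamma^{-1} e^{\lambda K} + \gamma\, e^{\lambda\|X_t\|}\,.
	\]
	By induction, $\E e^{\lambda\|X_t\|} \leq A e^{\lambda K}$. Again apply Markov's inequality.
\end{proof}

\end{document}
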